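# Statistical Learning of a Lexicon and a Fixed-Size Phonology From Segmented Words: An Exact and Undecidable Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which subsequential phonologies can be learned together with a hidden lexicon, in the following setting. Words are formed by filling morphological slots independently, pronunciations have their morpheme boundaries marked, and the learner uses statistical queries. The only obstacle is a *covert counter*: two underlying strings that sound alike, of which one advances a cycle of states and the other does not. For fixed alphabets and a fixed bound on the number of states, one polynomial-time algorithm learns every phonology without a covert counter, composed with any lexicon. It returns a lexicon and a transducer of arbitrarily small error. Every reduced transducer with a covert counter requires exponentially many queries or exponentially small tolerance, even when the learner knows the transducer. Which case holds is not determined by the transition structure, and is undecidable already for four states.

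**Keywords:** subsequential functions, underlying representations, statistical queries, finite monoids

## 1. Introduction

A lexicon maps morphemes to underlying strings, and a phonology maps underlying strings to pronunciations. A learner observes only their composition. Hua and Jardine (2021) showed how to separate the two when the phonology is a single input strictly 2-local rule, the lexicon exhibits that rule sufficiently, and the sample contains all words of at most two morphemes. They raised the problem of doing so for other subsequential functions, particularly the output strictly local ones.

We ask where such learning stops being feasible, and answer the question exactly in a statistical setting. A word has $L$ slots, filled independently according to arbitrary distributions. Its pronunciation is given with morpheme boundaries. The learner may estimate the probability of any efficiently testable property of these data, as in the statistical query model of Kearns (1998). No condition is placed on the underlying strings, and short words need never occur.

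Fix the alphabets and a bound on the number of states. Theorem 13 states that a class of reduced transducers is learnable in this setting if and only if none of its members has a *covert counter*. The learnable side contains the input strictly local (ISL), output strictly local (OSL) and injective functions of the given size. Theorem 14 states that no algorithm decides whether a given transducer lies on that side. Our learner returns an accurate lexicon and phonology. It need not return the original pair, which the data may not determine.

Earlier results leave this boundary open. The algorithms of Oncina et al. (1993) and Chandlee et al. (2014, 2015) are given the input strings and rely on characteristic samples. Tesar (2014) and Cotterell et al. (2015) infer underlying forms in other frameworks. State merging from random data (Ron et al., 1998; Clark and Thollard, 2004) depends on a distinguishability parameter, which here can be exponentially small. For automata, learnability has been studied in terms of width (Ergün et al., 1995), monoids (Gavaldà et al., 2006), permutation structure (Giapitzakis et al., 2025) and random transition tables (Cheng, 2026). To our knowledge, no earlier work gives a necessary and sufficient condition for an individual transducer. Such a condition must involve the outputs, since we exhibit two transducers with identical transitions on opposite sides of the boundary.

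The condition also has a phonological reading. Neither counting nor neutralization obstructs learning by itself. The obstacle is a phonology that counts a property and also erases the evidence for that property.

Section 2 fixes notation. Section 3 defines the learning problem and states the structural lemmas. Section 4 gives the algorithm and the main theorems, and Section 5 discusses them. The longer proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Strings and monoids

We write $\lambda$ for the empty string. A finite monoid $S$ is *aperiodic* iff every $s\in S$ satisfies $s^k=s^{k+1}$ for some $k$. The subsets of $S$ form a monoid $\mathcal P(S)$ under elementwise multiplication. The algebra $\mathbb R[S]$ consists of the formal linear combinations of elements of $S$. The norm $\|\cdot\|$ is the sum of the absolute values of the coefficients, so $\|xy\|\le\|x\|\|y\|$.

We use the factorization forest theorem of Simon (1990), with the height bound of Kufleitner (2008).

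**Theorem 1** *Every nonempty sequence over a finite monoid $S$ is the sequence of leaves of an ordered tree of height at most $3|S|$ with the following property. When each node is labelled by the product of its leaves, every internal node either has two children, or has at least three children, all labelled by the same idempotent.*

Cut this tree at its highest nodes that are not binary. This splits the sequence into at most $2^{3|S|}$ factors. Each factor is a single term, or has at least three terms and an idempotent product.

### 2.2. Subsequential finite-state transducers

A *subsequential finite-state transducer* (SFST) from $\Sigma^*$ to $\Gamma^*$ is a tuple $T=\langle Q,q_0,\delta,\omega,\iota\rangle$. Its transition function is $\delta:Q\times\Sigma\to Q$, its output function is $\omega:Q\times\Sigma\to\Gamma^*$, and its final output function is $\iota:Q\to\Gamma^*$. All states are reachable from $q_0$.

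We write $q\cdot u$ for the state reached from $q$ on $u$, and $\omega(q,u)$ for the string written on the way. The transducer computes $g(u)=\omega(q_0,u)\,\iota(q_0\cdot u)$.

We call $T$ *reduced* iff for all $p\ne q$ there is a string $z$ with
$$(\omega(p,z),\iota(p\cdot z))\ne(\omega(q,z),\iota(q\cdot z)).$$
Canonical SFSTs are reduced. Any SFST can be reduced by merging states, without changing what it writes at any step.

**Example 1** Let $\Sigma$ consist of a short vowel $a$ and a long vowel $\bar a$. The transducers $T_1$ and $T_2$ have two states, which record the parity of the number of moras. Thus $a$ changes the state and $\bar a$ preserves it. Both append a consonant $t$ iff the final count is odd. The transducer $T_1$ copies each vowel, whereas $T_2$ writes $a$ for both. On input $a\bar a$ they produce $a\bar at$ and $aat$, respectively.

## 3. Learning paradigm

The morphemes $P$ are divided into disjoint nonempty position classes $P_1,\dots,P_L$, where $L\ge2$ and $P_L=\{\ltimes\}$ holds an end marker. The learner knows these classes. A *lexicon* $f$ assigns a string in $\Sigma^*$, possibly empty, to every morpheme except $\ltimes$.

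**Definition 2 (Template and observation)** *A* template *is a product distribution $\mu=\mu_1\times\dots\times\mu_L$ on $P_1\times\dots\times P_L$. For a word $\rho_1\cdots\rho_L$ and $t<L$, put*
$$q_t=q_{t-1}\cdot f(\rho_t),\qquad y_t=\omega(q_{t-1},f(\rho_t)),$$
*and put $y_L=\iota(q_{L-1})$. The* observation *of the word under $(f,T)$ is the sequence of* pieces *$o_t=(\rho_t,y_t)$.*

Hence $y_1\cdots y_L$ is the value of $g\circ f$, divided into allomorphs. Let $\Lambda_t$ be the set of pieces that slot $t$ can produce from any state, so $|\Lambda_t|\le|Q||P_t|$. Let $\ell$ bound the lengths of their allomorphs.

A *statistical query* consists of a predicate on observations and a tolerance $\tau>0$. Its answer is any number in $[0,1]$ within $\tau$ of the probability of the predicate. The *error* of a hypothesis is the probability that it assigns the wrong observation to a random word.

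**Definition 3 (Statistical learnability)** *A class $\mathbb G$ of SFSTs is* statistically learnable *iff some algorithm, for every $T\in\mathbb G$, every lexicon, every template and every $0<\varepsilon\le 1/2$, uses statistical queries to return a hypothesis of error at most $\varepsilon$ with probability at least $2/3$. Its running time, its inverse tolerances, and the time to evaluate its predicates and hypothesis must be polynomial in $|P|$, $\ell$ and $1/\varepsilon$.*

Note that $L\le|P|$. Sample frequencies answer statistical queries with high probability, so such an algorithm also learns from polynomially many random observations.

### 3.1. Covert counters

#### 3.1.1. Definition

**Definition 4 (Covert counter)** *A* covert counter *in $T$ consists of distinct states $p_0,\dots,p_{r-1}$ with $r\ge2$, and strings $u,v\in\Sigma^*$ and $y\in\Gamma^*$, such that for all $i$ modulo $r$,*
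$$p_i\cdot u=p_{i+1},\qquad p_i\cdot v=p_i,\qquad \omega(p_i,u)=\omega(p_i,v)=y.$$

**Example 2** The transducer $T_2$ has a covert counter with $u=a$, $v=\bar a$ and $y=a$. The transducer $T_1$ has the same transitions and no covert counter, because equal outputs force $u=v$.

#### 3.1.2. Properties of covert counters

**Lemma 5** *An SFST has no covert counter if any of the following holds.*

1. *No string permutes two or more of its states cyclically.*
2. *Its state is determined by the output written so far.*
3. *It computes an injective function.*

**Proof** The first case is immediate. Given a covert counter, let $x$ reach $p_0$. The inputs $xu$ and $xv$ write the same output and reach different states, which excludes the second case. The inputs $xu^r$ and $xv^r$ have the same image. Injectivity would give $u^r=v^r$ and hence $u=v$, which is impossible. ■

The first case includes the standard transducers for ISL functions, and the second includes those for OSL functions. Both include the corresponding tier-based functions. The next two lemmas are proved in Appendix A.1.

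**Lemma 6** *Let $T$ be reduced and have a covert counter. There is a prime $r$ with the following property. For every $L\ge4$ there are a template and a family of lexicons, with $|P|=O(L)$ and $\ell=O(1)$, on which any learner making $k$ queries of tolerance at least $\tau$ attains error below $1/r^2$ with worst-case probability at most*
$$\frac{1+kr^3/\tau^2}{r^{L-4}}.$$
*This holds even if the learner knows $T$ and the template and has unlimited computation time.*

**Lemma 7** *There are fixed alphabets over which it is undecidable whether a reduced four-state SFST has a covert counter.*

### 3.2. Distinguishing states in the composition

Let $M$ be the monoid of partial maps on $Q$, composed from left to right. A piece $o=(\rho,y)$ acts by the partial map $m(o)$ that sends $q$ to $q\cdot f(\rho)$ whenever $\omega(q,f(\rho))=y$. For $\rho=\ltimes$, it sends $q$ to $q_0$ whenever $\iota(q)=y$.

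The map $m(o)$ depends on the hidden lexicon, but the allomorph restricts what it can be. Let $V(y)\subseteq M$ consist of

- all partial maps with at most one value, and
- all $m$ for which some string $u$ satisfies $q\cdot u=m(q)$ and $\omega(q,u)=y$ for every $q\in\operatorname{dom}(m)$.

Then $m(\rho,y)\in V(y)$, and $V(y)$ depends only on $T$ and $y$. Extend $m$ and $V$ multiplicatively to sequences of pieces, with $V$ taking values in $\mathcal P(M)$.

**Lemma 8** *Suppose $T$ has no covert counter. If $D=V(y_1)\cdots V(y_k)$ satisfies $D^2=D$, then $m^{|Q|}=m^{|Q|+1}$ for every $m\in D$.*

**Proof** Otherwise $m$ has a cycle of some length $r\ge2$. Both $m$ and $m^r$ belong to $D$ and have at least two values. Each is therefore a product of maps in $V(y_1),\dots,V(y_k)$ that are witnessed by strings. Concatenating the witnesses gives strings $u$ and $v$. On the cycle they act as $m$ and as the identity, and both write $y_1\cdots y_k$. This is a covert counter. ■

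**Definition 9 (Test)** *A $d$*-test *on an interval of slots is a conjunction of at most $d$ conditions. Each has the form $o_t=o$ or $V(o_s\cdots o_t)=D$, with $s$ and $t$ in the interval.*

For fixed $d$ and $|Q|$ there are polynomially many $d$-tests. For a distribution $\beta$ on $Q$, let $\Pr_{t,\beta}$ be the law of $o_{t+1}\cdots o_L$ when the state after slot $t$ is drawn from $\beta$.

**Lemma 10 (Separation)** *For every $n$ there are $d$ and $C$ with the following property. Let $T$ have at most $n$ states and no covert counter, and take any lexicon and template. If $\|\Pr_{t,\beta}-\Pr_{t,\beta'}\|\ge\varepsilon$, where $0<\varepsilon\le1/2$, then the probabilities of some $d$-test under these two laws differ by at least $(\varepsilon/|P|)^C$.*

This is the central lemma, and its proof is in Appendix A.2. It shows that signed combinations of tests can isolate the effect of any likely partial map on an interval. On a long interval, one condition on $V$ confines the possible maps to a set covered by Lemma 8. Every representation of an aperiodic monoid has nonnegative traces, so averaging over that set cannot cancel the effect we seek.

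## 4. Algorithm

We follow the two stages of Hua and Jardine (2021), first learning the composition and then decomposing it. Throughout, $n$, $\Sigma$ and $\Gamma$ are fixed.

### 4.1. Obtaining the composition transducer

Assume for now that the sets $\Lambda_t$ and the map $V$ are available. Algorithm 1 sorts the prefixes $o_1\cdots o_t$ into classes $C_t$. A *candidate* $(c,o)$ is the event that $o_1\cdots o_{t-1}$ lies in class $c$ and $o_t=o$. The classes become the states of a *layered transducer* $A$, which writes one allomorph for each slot.

**Algorithm 1** `merge`

**Data:** parameters $d,\gamma,\theta$, and queries of tolerance $\tau$.

Let $C_0$ have one class. For $t=1,\dots,L$:

1. Query the probability of each candidate in $C_{t-1}\times\Lambda_t$. Call it *heavy* if the answer is at least $\theta$.
2. For each heavy candidate and each $d$-test on the later slots, query their joint probability and divide by the answer from step 1. These ratios form the candidate's *estimated profile*.
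3. Choose a maximal set of heavy candidates whose estimated profiles are pairwise more than $4\gamma$ apart in the maximum norm. Call them *centres*. Assign each heavy candidate to a centre within distance $4\gamma$.
4. Let $C_t$ have one class for each centre and one class for all remaining prefixes.
5. For $c\in C_{t-1}$ and $\rho\in P_t$, choose $y$ so that $(c,(\rho,y))$ has the largest answer, counting unqueried candidates as $0$. From $c$ on $\rho$, let $A$ write $y$ and move to the class of that candidate.

**Lemma 11** *Let $T$ have at most $n$ states and no covert counter. With suitable parameters, Algorithm 1 returns a layered transducer of error at most $\varepsilon$. Its running time and $1/\tau$ are polynomial in $|P|$, $\ell$ and $1/\varepsilon$.*

The proof is in Appendix A.3. A class may mix several true states. Since Lemma 10 applies to mixtures, the errors of successive layers only add.

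### 4.2. Decomposition of the composition transducer

**Lemma 12** *Suppose we are given an SFST $T'$ with at most $n$ states, a template with rational probabilities, a layered transducer $A$, and $0<\zeta\le1$. If some $(f,T')$ disagrees with $A$ with probability at most $\zeta$, then we can find a lexicon $f'$ such that $(f',T')$ disagrees with $A$ with probability at most $(2L+1)\zeta$. The time is polynomial in the input size and $1/\zeta$.*

The procedure matches the states of $T'$ to states of $A$ at each boundary, and chooses underlying strings by dynamic programming. It is given in Appendix A.3.

### 4.3. Complexity and correctness

We can now prove the main result.

**Theorem 13** *Fix $n$, $\Sigma$ and $\Gamma$. A class of reduced SFSTs with at most $n$ states is statistically learnable, in the sense of Definition 3, if and only if none of its members has a covert counter. In that case a deterministic learner, which is given neither the transducer nor the template probabilities, returns a lexicon and an SFST with at most $n$ states that together have error at most $\varepsilon$.*

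**Proof** Necessity follows from Lemma 6. For sufficiency, put $\varepsilon'=\varepsilon/(22L)$. Let $\tau$ be the tolerance that Lemma 11 needs for error $\varepsilon'$, and put $\tau'=\min(\tau/2,\varepsilon')$ and $\xi=\tau'/(n|P|)$.

*Listing pieces.* For each morpheme, grow the prefixes of its allomorphs one symbol at a time, using queries of tolerance $\xi/3$. Keep a prefix if the estimated probability that the morpheme occurs with that prefix is at least $\xi/2$. Kept prefixes have positive probability, so there are at most $n(\ell+1)$ per morpheme. Among them, list the complete pieces whose estimated probability is at least $\xi/2$.

Every piece of probability at least $\xi$ is listed. An observation therefore contains an unlisted piece with probability at most $\tau'$. Also estimate the slot probabilities, obtaining a template $\hat\mu$ within total variation distance $\varepsilon'$ of $\mu$.

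*Enumerating phonologies.* Let $F$ be the set of factors of listed allomorphs. A *table* consists of a transition function on at most $n$ states and an entry in $F\cup\{\bot\}$ for each transition output and final output. There are polynomially many tables. One of them, the *true table*, agrees with $T$ except that outputs outside $F$ are replaced by $\bot$.

The true table determines $V(y)$ for every listed allomorph $y$, since a run that writes $y$ uses only outputs in $F$. To test whether a string witnesses $m$, search the graph that records a current state and a position in $y$ for each $q\in\operatorname{dom}(m)$. This graph has at most $(n(\ell+1))^n$ vertices.

*Running the two stages.* For each table, run Algorithm 1, adding to every query the requirement that all pieces be listed and using tolerance $\tau/2$. A query that requires an unlisted piece receives the answer $0$. Such candidates are not heavy and such tests separate no profiles, so neither needs to be enumerated. For the true table, all answers are within $\tau$ of the original probabilities. The resulting $A$ thus has error at most $\varepsilon'$.

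Replace $\bot$ by $\lambda$ to obtain an SFST $T'$. For the true table, $(f,T')$ and $(f,T)$ agree whenever all pieces of the latter are listed. Hence $(f,T')$ disagrees with $A$ with probability at most $3\varepsilon'$ under $\hat\mu$. Lemma 12 gives a pair $(f',T')$ whose error under $\mu$ is at most
$$3(2L+1)\varepsilon'+2\varepsilon'\le\varepsilon/2.$$

Abandon any table whose run exceeds the time bound for the true one. Estimate the error of each resulting pair with tolerance $\varepsilon/4$, and return the best. ■

**Theorem 14** *There are fixed alphabets over which it is undecidable whether $\{T\}$ is statistically learnable, for a given reduced four-state SFST $T$.*

**Proof** By Theorem 13 and Lemma 7. ■

## 5. Discussion and conclusion

### 5.1. Empirical motivation

Kiparsky (1968) objected to analyses that posit underlying contrasts which never surface. Theorem 13 identifies the neutralizations that are harmful in our setting. A hidden contrast may trigger, block or reset a process at any distance. It obstructs learning only if it can advance a cycle repeatedly while leaving the pronunciation unchanged.

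Example 1 shows how this can arise from rule interaction. The mora-counting rule $T_1$ is learnable, and so is the one-state rule that shortens every vowel. Applying shortening after counting gives $T_2$, which is not. The learnable phonologies are therefore not closed under composition.

If the phonology is known to belong to a fixed finite list with no covert counters, the learner can enumerate that list in place of the tables. It then returns the true phonology whenever no other member attains error $\varepsilon$ with any lexicon. This is a statistical counterpart of semi-strong identification.

### 5.2. Future work

The result has four limits. First, morpheme boundaries are supplied. They follow from the morpheme lengths when each transition writes one symbol, but the general unsegmented problem is not treated. Second, slots are filled independently. Third, the exponent in Theorem 13 grows very rapidly with $n$, so the algorithm is not practical. Finally, the lower bound concerns statistical queries. A learner that performs Gaussian elimination on individual noiseless examples can solve some covert counters, and the boundary for unrestricted learners remains open.

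## Appendix

### A.1. Proofs from Section 3.1

**Proof of Lemma 6** We use the orthogonality argument of Kearns (1998) and Blum et al. (1994). By replacing $u$, $v$ and $y$ with a common power and passing to a subcycle, we may assume that $r$ is prime. Let $x$ reach $p_0$. Since $T$ is reduced, there is a string $z$ such that
$$G(a)=(\omega(p_a,z),\iota(p_a\cdot z))$$
satisfies $G(0)\ne G(1)$.

Slot $1$ has one morpheme, with underlying string $x$. Slot $L-1$ has one morpheme, with underlying string $z$. Each of the $L-3$ slots between them has $r$ equally likely morphemes, indexed by $\mathbb Z_r$. For $c\in\mathbb Z_r^{L-3}$ with $c_1=1$, the lexicon $f_c$ gives morpheme $j$ of the $i$th such slot the string $u^av^{r-a}$, where $a=c_ij\bmod r$.

All these morphemes are pronounced $y^r$. An observation thus amounts to a uniform vector $\mathbf j$ together with $G(c\cdot\mathbf j)$. Distinct vectors $c,c'$ are linearly independent, so $(c\cdot\mathbf j,c'\cdot\mathbf j)$ is uniform on $\mathbb Z_r^2$. Their observations differ with probability at least $2/r^2$. No hypothesis has error below $1/r^2$ for both.

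For a query, let $\psi_a(\mathbf j)\in\{0,1\}$ be its value on $(\mathbf j,G(a))$. Its probability under $f_c$ is
$$\frac1r\sum_a\mathbb E\psi_a+\sum_a\mathbb E\Big[\psi_a\Big(\mathbf 1[c\cdot\mathbf j=a]-\frac1r\Big)\Big].$$
For fixed $a$, the functions in parentheses are orthogonal as $c$ varies and have $L^2$ norm at most $1$. By Bessel's inequality, the $a$th term of the second sum exceeds $\tau/r$ in absolute value for at most $r^2/\tau^2$ vectors $c$. The first expression, $\frac1r\sum_a\mathbb E\psi_a$, is therefore a valid answer for all but $r^3/\tau^2$ lexicons.

Give that answer whenever it is valid. For each outcome of the learner's coins, all but $kr^3/\tau^2$ of the $r^{L-4}$ lexicons lead to the same hypothesis, which succeeds for at most one of them. Averaging gives the bound. ■

**Proof of Lemma 7** Let $B$ have five letters. Given homomorphisms $\alpha_0,\alpha_1:B^*\to\{0,1\}^*$, it is undecidable whether $\alpha_0(w)=\alpha_1(w)$ for some nonempty $w$ (Neary, 2015).

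Take states $(i,b)\in\{0,1\}^2$, initial state $(0,0)$, and input alphabet $B\cup\{\mathsf k,\mathsf s\}$. The transitions from $(i,b)$ are as follows.

| Input | Next state | Output |
|---|---|---|
| $x\in B$ | $(i,1)$ | $\alpha_i(x)$ |
| $\mathsf k$ | $(i,0)$ | $\#$ |
| $\mathsf s$ | $(i+b\bmod2,\ 0)$ | $\#$ |

Give each state its own new symbol as final output, so the transducer is reduced. If $w$ is a solution, then $u=w\mathsf s$ and $v=w\mathsf k$ form a covert counter on $(0,0)$ and $(1,0)$.

Conversely, take a covert counter. The last letter of $u$ determines the second coordinate, so the cycle is $\{(0,b),(1,b)\}$. The string $u$ contains a letter of $B$, since otherwise $b=0$ and $u$ fixes both states. The two runs on $u$ always have opposite first coordinates. They write the same string, and they write $\#$ at exactly the same input positions. Hence every maximal nonempty factor $w$ of $u$ over $B$ satisfies $\alpha_0(w)=\alpha_1(w)$. ■

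### A.2. Proofs from Section 3.2

We begin with the fact that prevents cancellation.

**Lemma 15** *For every finite aperiodic monoid $N$ with identity $e$, there is a constant $K_N$ with the following property. Let $U\in\mathbb R[N]$ have nonnegative coefficients, norm at most $1$, and coefficient at least $\kappa>0$ at $e$. Then*
$$e=\sum_{x,x'\in N}c_{x,x'}\,xUx'$$
*for real numbers $c_{x,x'}$ with $\sum|c_{x,x'}|\le K_N\kappa^{-|N|}$.*

**Proof** Let $\pi_i$ be the irreducible complex representations of $N$, with dimensions $n_i$. By Wedderburn's theorem, $\bigoplus_i\pi_i$ maps $\mathbb C[N]$ onto the product of the full matrix algebras of these dimensions (see Steinberg, 2016). Fix preimages $b^i_{jk}$ of the matrix units, and put
$$\bar U=\sum_i\frac1{n_i}\sum_{j,k}b^i_{jk}\,U\,b^i_{kj}.$$
Then $\pi_i(\bar U)$ is the identity matrix multiplied by $\operatorname{tr}\pi_i(U)/n_i$.

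By aperiodicity, each $\pi_i(x)$ with $x\in N$ has eigenvalues in $\{0,1\}$. Also $\pi_i(e)$ is the identity. The multiplier therefore lies in $[\kappa,1]$.

Along a composition series of $\mathbb C[N]$, left multiplication by $\bar U$ is triangular with these multipliers on the diagonal. Its determinant is at least $\kappa^{|N|}$. Its entries in the basis $N$ are bounded in terms of $N$ alone. Cramer's rule gives $U'$ with $\bar UU'=e$ and $\|U'\|=O(\kappa^{-|N|})$. Expand this identity in the basis $N$ and take real parts. ■

Now fix $T$ with at most $n$ states and no covert counter. Let $S$ be the submonoid of $\mathcal P(M)\times M$ generated by the pairs $(V(y),m)$ with $m\in V(y)$. Its size is bounded in terms of $n$. Every $(D,m)\in S$ satisfies $m\in D$.

The elements whose second coordinate is the empty map form an ideal. We work in the quotient of $\mathbb R[S]$ in which they equal $0$. Coefficients and norms refer to the remaining elements.

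For a sequence $w$ of pieces on an interval $I$, let $\mu(w)$ be the product of the probabilities of its morphemes. For a test $\varphi$ on $I$, define
$$X_I[\varphi]=\sum_{w\text{ satisfying }\varphi}\mu(w)\,(V(w),m(w)).$$
Write $X_I$ for the same sum with no test. Then $X_{IJ}=X_IX_J$ for adjacent intervals.

A starting state and a sequence of morphemes determine exactly one sequence of pieces. For each $q$, the sequences with $q\in\operatorname{dom}m(w)$ thus have total weight $1$. Consequently
$$\|X_I\|\le n. \tag{1}$$

Call $s\in S$ *$(d,W,\eta)$-reachable* on $I$ iff there are $d$-tests $\varphi_j$ on $I$ and real numbers $c_j$ with
$$\Big\|s-\sum_jc_jX_I[\varphi_j]\Big\|\le\eta,\qquad\sum_j|c_j|\le W.$$
Reachability obeys a *product rule*. If $s$ and $s'$ are reachable on adjacent intervals with parameters $(d,W,\eta)$ and $(d',W',\eta')$, then $ss'$ is reachable on their union with parameters
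$$(d+d',\ WW',\ (1+\eta)(1+\eta')-1).$$

A *$(d,W,\eta)$-block* is an interval $I$ with a *label* $E\subseteq S$ satisfying two conditions. Every element of $E$ is $(d,W,\eta)$-reachable on $I$, and the coefficients of $X_I$ outside $E$ sum to at most $\eta$.

**Lemma 16** *There is a constant $K$, depending only on $n$, with the following property. Let $d,W\ge1$, $0<\theta\le1/2$ and $\eta=(\theta/L)^K$. Consecutive $(d,W,\eta)$-blocks merge into a $(Kd,(LW/\theta)^K,\theta)$-block in each of these cases.*

1. *There are two blocks, labelled $E$ and $F$. The new label is $EF$.*
2. *There are at least three blocks, all labelled by one set $E=E^2$. The new label is $EYE$ for some $Y\subseteq E$.*

**Proof** In the first case, the mass outside $EF$ is at most $2n\eta$ by (1), and the product rule applies.

For the second case, call a number *moderate* if it is bounded by a power of $L/\theta$ whose exponent depends on $n$ but not on $K$. For a stretch $J$ of the given blocks, form $X_J^\circ$ by deleting the terms outside $E$ from each block's sum and then multiplying. This element is supported on $E$, and its coefficients are at most those of $X_J$. Telescoping and (1) give
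$$\|X_J-X_J^\circ\|\le Ln^2\eta. \tag{2}$$

Let $I$ be the stretch that omits the first and last blocks. Let $Y$ consist of the elements whose coefficient in $X_I^\circ$ is at least $\theta/(2n^2|S|)$. On the whole union, the mass outside $EYE$ is at most $Ln^2\eta+\theta/2$, which is at most $\theta$ for large $K$.

It remains to prove reachability. Fix $s\in Y$. Its coefficient is a sum over sequences of elements of $E$, one for each block of $I$. By the consequence of Theorem 1, each sequence splits into at most $k_0=2^{3|S|}$ factors. There are at most $(2L|S|)^{k_0}$ choices for their endpoints and products, so one choice carries at least a $(2L|S|)^{-k_0}$ fraction of the coefficient.

By (1), each factor contributes at most $n$ to that weight. We therefore obtain $s=s_1\cdots s_k$ and $I=J_1\cdots J_k$ with $k\le k_0$, such that:

- $s_j\in E$ has coefficient at least $\kappa$ in $X_{J_j}^\circ$, where $1/\kappa$ is moderate;
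- either $J_j$ is one block, or it has at least three blocks and $s_j$ is idempotent.

On a single block, $s_j$ is reachable by hypothesis. Otherwise write $e=s_j$, and let $J$ be $J_j$ without its first and last blocks. By (1), there are $b,z,b'\in E$ with $bzb'=e$ such that $z$ has coefficient at least $\kappa/(n^2|S|)$ in $X_J^\circ$.

Let $\varphi$ be the test that the value of $V$ on $J$ equals the first coordinate of $z$. Let $Z$ be the part of $X_J^\circ$ with that first coordinate. By (2),
$$\|X_J[\varphi]-Z\|\le Ln^2\eta.$$

Let $N$ consist of the elements of $eEe$ that have the same first coordinate as $e$. That coordinate is idempotent, so $N$ is a monoid with identity $e$. It is aperiodic by Lemma 8. The element $U=ebZb'e/n$ is nonnegative, is supported on $N$, and has norm at most $1$. Its coefficient at $e$ is at least $\kappa/(n^3|S|)$.

Apply Lemma 15 in $\mathbb R[N]$ and pass to our quotient. Only finitely many monoids $N$ arise for each $n$, so
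$$e=\sum_{x,x'\in N}c_{x,x'}\,(xeb)\,Z\,(b'ex'),$$
where $\sum|c_{x,x'}|$ is moderate.

The two factors in parentheses belong to $E$. Replace them by their approximations on the first and last blocks of $J_j$, and replace $Z$ by $X_J[\varphi]$. Each product changes by at most $3n\eta+Ln^2\eta$. Thus $e$ is $(2d+1,RW^2,R\eta)$-reachable on $J_j$ for a moderate $R\ge1$.

Every element of $EYE$ is now a product of at most $k_0+2$ elements reachable with these parameters on consecutive intervals. The product rule gives the claim once $K$ is large enough. ■

A *round* performs merges from Lemma 16 on disjoint stretches. Theorem 1 does not directly bound the number of rounds, because the second kind of merge can shrink a label. We handle this by descent through ideals, an idea used by Simon (1994) and, for probabilistic automata, by Fijalkow et al. (2012).

**Lemma 17** *Any sequence of consecutive blocks can be merged into one block in a number $H$ of rounds that depends only on $n$.*

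**Proof** Put $G=\mathcal P(S)$ and $h=3|G|$. Choose ideals
$$G=G_0\supsetneq G_1\supsetneq\dots\supsetneq G_k=\varnothing$$
such that all elements of $G_j\setminus G_{j+1}$ generate the same ideal. To obtain them, repeatedly remove the generators of a maximal remaining principal ideal. Then $k\le|G|$.

We first show that a label which shrinks moves down this chain. Let $E=E^2\in G_j$ and $F=EYE\ne E$, with $Y\subseteq E$. Then $F\in G_j$ and $F=EFE\subsetneq E$. Suppose $F\notin G_{j+1}$. Then also $E\notin G_{j+1}$, so $E=BFB'$ for some $B,B'\in G$. Hence
$$E=(EBE)\,F\,(EB'E).$$
In the finite monoid $EGE$, a factor of the identity $E$ is invertible. Some positive power of $F$ therefore equals $E$. But every such power is contained in $F$, a contradiction. So $F\in G_{j+1}$.

Now suppose all current labels lie in $G_j$. Call a stretch *falling* if it can be merged within the next $h$ rounds into one block with label in $G_{j+1}$. A stretch that contains no falling stretch can be merged in $h$ rounds by following its tree from Theorem 1. Indeed, the first merge whose label differed from the tree's would exhibit a falling stretch.

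If there is no falling stretch, we are done. Otherwise choose one that ends earliest. The blocks before it, if any, contain no falling stretch. Merge both parts in $h$ rounds and join them in one more. Apply the same selection to the remaining blocks, performing all these merges in parallel. Any final remainder contains no falling stretch, so it can be merged and then joined to its left neighbour.

After $h+2$ rounds, every label lies in the ideal $G_{j+1}$. Since $G_k$ is empty, $H=|G|(h+2)$ rounds suffice. ■

**Proof of Lemma 10** The hypothesis implies $t<L$. Set $\eta_H=\varepsilon/(4n)$ and $\eta_{j-1}=(\eta_j/L)^K$.

Label each single slot by the elements $(V(o),m(o))$ of its pieces with $\mu(o)\ge\eta_0/(n|P|)$. This makes it a $(1,n|P|/\eta_0,\eta_0)$-block. Apply Lemma 17, taking $\theta=\eta_j$ in round $j$. Blocks left untouched in a round remain blocks for the larger parameters.

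The interval $I=\{t+1,\dots,L\}$ becomes a $(d,W,\eta_H)$-block with some label $E$. Here $d=K^H$, and $W$ is at most a power of $|P|/\varepsilon$ whose exponent depends only on $n$.

Define a linear functional by
$$\nu(D,m)=\sum_{q\in\operatorname{dom}(m)}(\beta(q)-\beta'(q)).$$
It vanishes on empty maps and has absolute value at most $1$ on $S$. We have
$$\Pr\nolimits_{t,\beta}(w)-\Pr\nolimits_{t,\beta'}(w)=\mu(w)\,\nu(V(w),m(w)).$$
The hypothesis thus says that the sum of $|\nu(s)|$, weighted by the coefficients of $X_I$, is at least $\varepsilon$. Elements outside $E$ contribute at most $\eta_H$. By (1), some $s\in E$ has $|\nu(s)|\ge3\varepsilon/(4n)$.

Apply $\nu$ to the approximation of $s$. Some $d$-test $\varphi$ must satisfy
$$|\nu(X_I[\varphi])|\ge\frac{\varepsilon}{2nW}.$$
The left side is the difference between the probabilities of $\varphi$ under the two laws. ■

### A.3. Correctness proofs

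**Proof of Lemma 11** Take $d$ and $C$ from Lemma 10, and put
$$\varepsilon_1=\frac{\varepsilon}{4L^2},\qquad \gamma=\frac1{11}\Big(\frac{\varepsilon_1}{|P|}\Big)^C,\qquad w=\Big(\frac n\gamma+1\Big)^n,$$
$$k=(w+1)n|P|,\qquad\theta=\frac{\varepsilon_1}{2k},\qquad\tau=\frac{\gamma\theta}2.$$

Conditional on a candidate of positive probability, the true state has some distribution $\beta$, and the later pieces have law $\Pr_{t,\beta}$. Its *true profile* lists the probabilities of the $d$-tests under that law. For a heavy candidate, each estimated ratio is within $2\tau/\theta=\gamma$ of its true value.

The true profiles of two centres are more than $2\gamma$ apart. Their state distributions are then more than $2\gamma$ apart in $\ell^1$, so they lie in different cells of a grid of side $\gamma/n$. There are thus at most $w$ centres and $k$ candidates in each layer. This proves the time bound. Candidates that are not heavy have total probability at most $2\theta k=\varepsilon_1$.

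Two heavy candidates in one class have true profiles within $10\gamma$. By Lemma 10, their laws on the later pieces are within $\varepsilon_1$. Each is therefore within $\varepsilon_1$ of the law conditional on the whole class, which is an average of such laws.

Let $c_t$ be the class of $o_1\cdots o_t$. Consider the chain that generates each $o_t$ from its true conditional law given $c_{t-1}$. By induction, $(c_{t-1},o_t)$ has its true distribution under this chain.

Let $D_t$ generate the first $t$ pieces by the chain, and the rest by their true conditional law given $c_t$. Then $D_0$ is the true law and $D_L$ is the law of the chain. Passing from $D_{t-1}$ to $D_t$ replaces conditioning on a candidate by conditioning on its class. Heavy candidates contribute at most $\varepsilon_1$ to the difference, and the others at most $2\varepsilon_1$. Hence
$$\|D_0-D_L\|\le3L\varepsilon_1.$$

Under $D_0$, the allomorph $y_t$ is a function of $o_1\cdots o_{t-1}$ and $\rho_t$. Extend this function arbitrarily to all prefixes. It is correct with probability at least $1-3L\varepsilon_1$ under $D_L$. Under $D_L$, however, the conditional law of $y_t$ given these data depends only on $(c_{t-1},\rho_t)$. It follows that
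$$\sum_{c,\rho}\max_y\Pr[c_{t-1}=c,\ o_t=(\rho,y)]\ge1-3L\varepsilon_1.$$

Step 5 loses at most a further $2\tau k\le\varepsilon_1$. As long as $A$ has written the correct allomorphs, its state is $c_t$. A union bound over the slots bounds its error by $L(3L+1)\varepsilon_1\le\varepsilon$. ■

**Proof of Lemma 12** For states $c,c'$ in layer $t$ of $A$, let $\Delta_t(c,c')$ be the probability that they write different sequences of allomorphs on a random suffix. These numbers can be computed backwards from $\Delta_L=0$.

A *frame* $r_t$ maps the states of $T'$ to layer $t$ of $A$. There are polynomially many frames in each layer. Fix frames $r_0,\dots,r_L$ and a lexicon $f'$.

For a state $q$ and $\rho\in P_t$, put $u=f'(\rho)$. Suppose that $A$, from $r_{t-1}(q)$ on $\rho$, writes $y$ and moves to $c$. Define
$$\operatorname{cost}_t(q,\rho)=\begin{cases}1&\text{if }\omega(q,u)\ne y,\\ \Delta_t(c,r_t(q\cdot u))&\text{otherwise.}\end{cases}$$
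In slot $L$, read $\iota(q)$ for $\omega(q,u)$ and $q_0$ for $q\cdot u$. Let $J$ be the expected total cost along the run of $(f',T')$.

Let $e_t(q)$ be the probability that $(f',T')$ started in $q$ and $A$ started in $r_t(q)$ disagree on a random suffix. Write $e_{t-1}(q\mid\rho)$ for this probability when the next morpheme is $\rho$. The triangle inequality gives
$$|e_{t-1}(q\mid\rho)-\operatorname{cost}_t(q,\rho)|\le e_t(q\cdot u). \tag{3}$$
Summing along the run shows that the probability of disagreement is at most $J$.

For the lexicon $f$ in the hypothesis, choose each $r_t(q)$ to minimize $e_t(q)$. Prefixes and suffixes are independent, so $\mathbb E\,e_t(q_t)\le\zeta$ for every $t$. By (3), this choice has $J\le2L\zeta$. It thus suffices to minimize $J$ to within $\zeta$.

The expected remaining costs satisfy $J_L=0$ and
$$J_{t-1}(q)=\sum_{\rho\in P_t}\mu_t(\rho)\big(\operatorname{cost}_t(q,\rho)+J_t(q\cdot f'(\rho))\big).$$
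Round each summand up to a multiple of $\zeta/|P|$. This increases $J=J_0(q_0)$ by at most $\zeta$. All vectors $J_t$ and their partial sums now lie in a grid of polynomial size, since they have at most $n$ coordinates, each at most $L+1$.

Work backwards through the slots. Keep every attainable pair $(r_t,J_t)$, together with one choice of frames and underlying strings that attains it. For each such pair and each frame $r_{t-1}$, process the morphemes of $P_t$ one at a time, keeping every attainable vector of partial sums. These choices do not constrain other slots, because the position classes are disjoint.

A choice $u=f'(\rho)$ matters only through the map $q\mapsto q\cdot u$ and the set of states from which it writes the required allomorph. All possibilities, with a string for each, can be listed by graph search. For every starting state, the search records the current state and either the number of required symbols written or a mark of failure. This graph has polynomial size.

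Return the lexicon that attains the least rounded value of $J_0(q_0)$. Its probability of disagreement with $A$ is at most $(2L+1)\zeta$. ■
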